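\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ellt}{\tilde{\ell}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\hpi}{\hat{\pi}}

\begin{document}
\title{Coresets for Imbalanced Point Clustering:\\ Two Counterexamples and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Denisov, Feldman, Dolev and Segal study a clustering loss that divides the cost of each cluster by the squared logarithm of its size. Their main theorem asserts that every $n$ points in $\REAL^d$ have an $\eps$-coreset of size roughly $kd^3\log^4(n)/\eps^2$.
We show that this is false as stated. Even for two centers in the plane, a coreset may need $n-1$ points. If the true cluster sizes are supplied with each query, it may still need $\Omega(k^2)$ points.
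We then prove the asserted size and running time, for all parameters, for the estimator that their argument implicitly analyzes, which uses additional counts from the input. When only the cluster sizes are supplied, we show that $k^2$ is the right dependence on $k$, up to logarithmic factors.
The proofs rely only on Bernstein's inequality and Warren's bound on sign patterns.
\end{abstract}

\section{Introduction}
When the clusters in a data set differ greatly in size, the $k$-median and $k$-means objectives tend to overlook the small ones. Denisov, Feldman, Dolev and Segal~\cite{DFDS} counter this by discounting the cost of large clusters. Their main result is a \emph{coreset} for the discounted loss, that is, a small weighted set that approximates the loss of every choice of $k$ centers.

Our aim was a simpler proof of that result. No proof exists if the loss of a coreset is computed from the coreset alone, as is customary. We therefore identify what must be added to the statement, and give a short proof of the corrected theorem.

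\textbf{Previous work.}
The only earlier argument that we know for this loss is that of~\cite{DFDS}. It combines the guarantee of $k$-means++~\cite{AV}, a VC-dimension bound for arithmetic programs, and the sensitivity framework of~\cite{LS,FL}.
Coresets for centers that carry weights appear in~\cite{FS}. Cluster sizes also matter in capacitated clustering~\cite{PSSW,PSS} and in min-sum clustering~\cite{DK}, and small coresets are known for both. In those two problems, however, a point need not join its nearest center.

\textbf{Novelty.}
To our knowledge, the two counterexamples and the corrected statements are new. The upper bounds use none of the three tools above as a black box, but they are assembled from known ideas.
The initial centers come from the adaptive sampling of Aggarwal, Deshpande and Kannan~\cite{ADK}.
Sampling the difference between a point and its representative, and integrating over level sets, follow Feldman and Langberg~\cite{FL}; the former is also the approach of~\cite{DFDS}.
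The distribution in Theorem~\ref{th:size} is the usual one for $k$-median~\cite{LS,FL}.
Lemma~\ref{l:two} is a chaining argument cut down to two levels; see~\cite{CM} for an elementary account of chaining.
In Theorem~\ref{th:quad}, the plan of probing one of many groups while the others cancel is familiar from coreset lower bounds; see, e.g.,~\cite{HHLX}.

\subsection{Paper structure}
Section~\ref{sec:obj} defines the loss and three ways to evaluate it on a coreset, and Section~\ref{sec:mot} explains why they differ.
Section~\ref{sec:results} states the results, and Section~\ref{sec:counter} proves the two lower bounds.
Sections~\ref{sec:conc} and~\ref{sec:future} contain the conclusion and the limitations.

The upper bounds are proved in the appendix. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:seed} analyzes its initial centers, and Section~\ref{sec:core} analyzes its sample.

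\subsection{Objective functions}\label{sec:obj}
\textbf{Notations.}
The input is a set $P\subset\REAL^d$ of $n\ge2$ points, and a \emph{query} is a set $Q\subset\REAL^d$ of $k$ centers. Norms are Euclidean, $[t]:=\{1,\dots,t\}$, and $\log$ has base $2$. A logarithm inside $O(\cdot)$ is taken to be at least $1$. Running times count operations on real numbers. We put
\[
L:=\log^2(n+1),\qquad \dist(x,Q):=\min_{q\in Q}\|x-q\|,\qquad \cost(X,Q):=\sum_{x\in X}\dist(x,Q).
\]
Let $q(x)$ be the center of $Q$ nearest to $x$, and let $X_q:=\{x\in X\mid q(x)=q\}$. Ties go to the lexicographically first center. Our lower bounds do not depend on this rule.

\begin{definition}[Relaxed loss~\cite{DFDS}]
Let $\lambda_q:=1/\log^2(|P_q|+1)$ if $P_q\neq\emptyset$, and $\lambda_q:=0$ otherwise. The relaxed loss of $Q$ is
\[
\ellt(P,Q):=\sum_{q\in Q}\lambda_q\sum_{p\in P_q}\|p-q\|.
\]
\end{definition}
Every non-empty cluster has $1/L\le\lambda_q\le1$. In particular,
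\begin{equation}\label{eq:compare}
\cost(P,Q)\le L\cdot\ellt(P,Q).
\end{equation}

The coreset definition of~\cite{DFDS} refers to the loss of a weighted \emph{data} set, whereas their Definition~2 only treats weights on the \emph{centers}. The missing quantity has to be interpreted, and we consider three readings of it.

\begin{definition}[Loss of a weighted set]\label{def:read}
Let $C\subset\REAL^d$ be finite, let $w:C\to\REAL$, and write $w(A):=\sum_{c\in A}w(c)$.

\noindent\textbf{(i) Stand-alone.} For a fixed real function $\phi$ on the subsets of $C$,
\begin{equation}\label{eq:E}
E(Q):=\sum_{q\in Q}\phi(C_q)\sum_{c\in C_q}w(c)\|c-q\|.
\end{equation}
This covers the natural choices $\phi(A)=1/\log^2(w(A)+1)$ and $\phi(A)=1/\log^2(|A|+1)$.

\noindent\textbf{(ii) Size-aware.} As in~\eqref{eq:E}, with a factor $\phi(C_q,|P_q|)$ that may also depend on the true cluster size. This includes (i), as well as the factor $\lambda_q$.

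\noindent\textbf{(iii) Split.} Here $C\subseteq P$ is the disjoint union of a set $B$ of \emph{representatives} and a \emph{sample} $S$. Let $b(p)$ be the representative nearest to $p$, and let $P^b:=\{p\in P\mid b(p)=b\}$. The weight of $b\in B$ is $w(b)=|P^b|-w(S\cap P^b)$. A query splits it into the parts
$w_q(b):=|P^b\cap P_q|-w(S\cap P^b\cap P_q)$, and
\begin{equation}\label{eq:split}
E(Q):=\sum_{q\in Q}\lambda_q\Big(\sum_{p\in S_q}w(p)\|p-q\|+\sum_{b\in B}w_q(b)\|b-q\|\Big).
\end{equation}
This reading needs the counts $|P^b\cap P_q|$.
\end{definition}

\subsection{Motivation}\label{sec:mot}
A point that is alone in its cluster, at distance $\rho$ from the center, pays $\rho$. When one more point joins it, the payment drops to $\rho/\log^23<0.4\rho$. Thus a point of negligible cost can change the whole loss by a constant factor, and a stand-alone coreset must notice this.

The proof in~\cite[Section~D.3]{DFDS} does not meet this difficulty, because the contribution that it assigns to a point $p\in P^b\cap P_q$ is
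\[
\lambda_q\big(\|p-q\|-\|b-q\|\big).
\]
This term uses the true size of $P_q$. It also measures $b$ against the center of $p$, which need not be the center nearest to $b$. Summing such terms describes the error of the split estimator~\eqref{eq:split}, and not that of~\eqref{eq:E}.

\section{Theoretical results}\label{sec:results}
\begin{definition}[$\eps$-coreset]
A pair $(C,w)$ is an \emph{$\eps$-coreset} of $P$, in a given reading of Definition~\ref{def:read}, if $|E(Q)-\ellt(P,Q)|\le\eps\cdot\ellt(P,Q)$ for every query $Q$.
\end{definition}

Theorem~1 of~\cite{DFDS} asserts that, for $\eps\in(0,1)$ and $\delta\in(0,1/10]$, an $\eps$-coreset of size
\begin{equation}\label{eq:claimed}
O\left(\frac{kd^3\log(k)\log^4(n)}{\eps^2}\Big(\log\big(\log(k)\log(n)\big)+\log\frac1\delta\Big)\right)
\end{equation}
can be computed in $O(ndk\log(1/\delta))$ time, with probability at least $1-\delta$.\footnote{In~\cite{DFDS}, \eqref{eq:claimed} is further simplified to $O((kd^3\log^2k\log^5n+\log(1/\delta))/\eps^2)$, a step that is not valid for very small $\delta$. Our lower bounds refute both expressions. Theorem~\ref{th:split} always meets~\eqref{eq:claimed}, and it meets the second expression when $\delta\ge n^{-dk}$.}

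\subsection{Main results}
The first theorem rules out stand-alone compression. In both lower bounds, the coreset may use negative weights and points outside $P$.

\begin{theorem}\label{th:linear}
Let $k=d=2$. For every $n\ge2$ there is a set of $n$ points for which every stand-alone $\frac13$-coreset has at least $n-1$ points.
\end{theorem}

Supplying the cluster sizes does not restore the assertion.

\begin{theorem}\label{th:quad}
Let $d=2$ and $k\ge122$. There is a set of $n=\lfloor k/2\rfloor^2$ points for which every size-aware $\frac13$-coreset has more than $n/20$ points.
\end{theorem}

For this set and $\delta=1/10$, the bound~\eqref{eq:claimed} is $O(k\log^6k)=o(n)$. Hence the assertion fails in readings (i) and (ii). The next theorem proves it in reading (iii), with a smaller size. As in~\cite{DFDS}, representatives may receive negative weights.

\begin{theorem}\label{th:split}
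Given $P$, $k\ge1$, $\eps\in(0,1)$ and $\delta\in(0,1/10]$, Algorithm~\ref{alg} with $\beta=1$ returns in $O(ndk\log(1/\delta))$ time a pair $(C,w)$ with
\[
|C|\in O\left(\frac{\log^4n}{\eps^2}\Big(kd\log(k\log n)+\log\frac1\delta\Big)\right).
\]
With probability at least $1-\delta$, it is an $\eps$-coreset of $P$ in the split reading. This size is within~\eqref{eq:claimed} for all values of the parameters.
\end{theorem}

The last theorem matches Theorem~\ref{th:quad} up to logarithmic factors, for constant $d$, $\eps$ and $\delta$.

\begin{theorem}\label{th:size}
On the same input and in the same time, Algorithm~\ref{alg} with $\beta=0$ returns a set $C\subseteq P$ with positive weights $w$, where
\[
|C|\in O\left(\frac{k\log^2n}{\eps^2}\Big(kd\log n+\log\frac1\delta\Big)\right).
\]
With probability at least $1-\delta$, it is a size-aware $\eps$-coreset of $P$ with the factors $\lambda_q$. This size is within~\eqref{eq:claimed} whenever $k\le d^2\log n$.
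\end{theorem}

\section{Counterexamples}\label{sec:counter}
One number cannot approximate two losses within a factor of $1\pm\frac13$ if their ratio exceeds $2$. Both proofs produce such a pair of losses.

\subsection{Proof of Theorem~\ref{th:linear}}
Let $P$ consist of $z:=(0,-40n)$ and the points $p_i:=(i/n,i^2/n^2)$ for $i\in[n-1]$. Suppose that a stand-alone $\frac13$-coreset $(C,w)$ omits some $p=p_i$.

The tangent to the parabola at $p$ strictly separates $z$ from all the points $p_j\ne p$. Rotate it slightly about $p$, so that it still does so and contains no point of the finite set $C$. Let $u$ be its unit normal that points to the side of $z$, and consider the queries
\[
Q_s:=\{p+(s+1)u,\ p+(s-1)u\}.
\]
The bisector of $Q_s$ is the line $\langle x-p,u\rangle=s$. For $s$ near $0$ the partition of $C$ is constant, so $E(Q_s)$ tends to a limit $E_0$ as $s\to0$.

Put $\rho:=\|z-p-u\|\ge39n$. For small $s>0$, the point $z$ is alone in its cluster. Hence $\lim_{s\downarrow0}\ellt(P,Q_s)\ge\rho$, and $E_0\ge2\rho/3$.
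For small $s<0$, the cluster of $z$ is $\{z,p\}$, and every $p_j$ is within distance $3$ of both centers. Hence
\[
\lim_{s\uparrow0}\ellt(P,Q_s)\le0.4\rho+3n<\rho/2,
\]
and $E_0<2\rho/3$, a contradiction. Thus $C$ contains every $p_i$. \qed

\subsection{Proof of Theorem~\ref{th:quad}}
Let $t:=\lfloor k/2\rfloor>60$ and $h:=t^3$. Let $P$ be the union of the groups
\[
G_j:=\{(3hj+i,0)\mid i\in[t]\},\qquad j\in[t].
\]
Suppose that $(C,w)$ is a size-aware $\frac13$-coreset with $|C|\le t^2/20$. Fix $j$ such that the strip $[3hj,3hj+t]\times\REAL$ contains $a\le t/20$ points of $C$.
The two queries below have fewer than $k$ centers. We complete each of them with remote centers that attract no point of $P\cup C$.

\textbf{The first query.}
Let $Q$ consist of
\[
u_i:=(3hj+i+\tau,\,h)\quad(i\in[t]),\qquad v_l:=(3hl+\tau,\,0)\quad(l\in[t]\setminus\{j\}).
\]
Choose $\tau\in(0,1/2)$ so that no point of $P\cup C$ is equidistant from two of these centers. No bisector is horizontal, so this excludes only finitely many values.

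For $l\ne j$, the points of $G_l$ are assigned to $v_l$, at distance at most $t$. Together they pay at most $t^3=h$.
A point of $G_j$ is at distance between $h$ and $h+1$ from every $u_i$, and at least $3h-t$ from every $v_l$.
So the cluster of $u_i$ is the $i$th point of $G_j$ alone, and $\ellt(P,Q)\ge th$.

\textbf{The second query.}
\emph{Mark} $u_1$, $u_t$, and every $u_i$ that is the nearest center of a point of $C$. For $1<i<t$, such a point lies between the bisectors of $u_i$ with $u_{i-1}$ and with $u_{i+1}$, and thus in the strip. So at most $a$ of these inner centers are marked.
Obtain $Q'$ by deleting every $u_i$ that is neither marked nor adjacent to a marked center in the sequence $u_1,\dots,u_t$. At most $3a+4$ of the $u_i$ remain.

Every point of $C$ keeps its center. A point of $P$ whose center was deleted moves to a remaining $u_i$. This $u_i$ is unmarked, since a marked center has a remaining neighbor that is closer to the point. Hence every center that serves a point of $C$ keeps both $C_q$ and $|P_q|$, and $E(Q')=E(Q)$.

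Finally, $s/\log^2(s+1)\le1+s/4$ for every integer $s\ge1$. Summing over the clusters inside $G_j$ gives
\[
\ellt(P,Q')\le(h+1)\Big(3a+4+\frac t4\Big)+h\le h(0.4t+6)<\frac{th}2\le\frac{\ellt(P,Q)}2.
\]
This contradicts the coreset property. \qed

\section{Conclusion}\label{sec:conc}
The size of a coreset for the relaxed loss depends on what is known when a query is evaluated. With the coreset alone, almost the whole input may be needed. With the cluster sizes, the dependence on $k$ is quadratic, up to logarithmic factors. With the counts $|P^b\cap P_q|$, it is nearly linear, and the bounds announced in~\cite{DFDS} hold.

\section{Future work and limitations}\label{sec:future}
Theorems~\ref{th:split} and~\ref{th:size} do not allow the input to be discarded, since the counts are taken from $P$ for each query. Theorem~\ref{th:linear} shows that some information beyond the coreset is necessary.

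Our lower bounds concern the approximation of all queries. They do not exclude a small summary from which nearly optimal centers can be recovered, and they do not bear on the experiments of~\cite{DFDS}. We have not tried to optimize the powers of $\log n$.

\appendix
\section{Algorithms}\label{sec:alg}
One algorithm serves both upper bounds. The flag $\beta=1$ selects the split reading, and $\beta=0$ selects the size-aware one. Its parameters are
\[
N:=k(d+1),\quad H:=\lceil\ln(600k^2n)\rceil,\quad V:=N\ln(1200k^2H^2)+\ln(8/\delta),\quad T:=70kL,
\]
and the two sample sizes are
\[
m_1:=\left\lceil\frac{2500L^2V}{\eps^2}\right\rceil,\qquad
m_0:=\left\lceil\frac{6T\big(NH+\ln(4/\delta)\big)}{\eps^2}\right\rceil.
\]

\begin{algorithm}[h]
\caption{$\textsc{Coreset}(P,k,\delta,\eps,\beta)$}\label{alg}
\DontPrintSemicolon
$m:=m_\beta$. If $m\ge n$, return $P$ with unit weights (with $B:=P$ and $S:=\emptyset$).\label{line:all}\;
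\For{$\lceil\log(2/\delta)\rceil$ independent runs}{
Start with any one point of $P$. Then $8k$ times add a point of $P$, drawn with probability proportional to its distance from the points chosen so far.\;}
Let $B$ be the resulting set with the least $D:=\cost(P,B)$.\label{line:B}\;
For $p\in P$, set $\displaystyle\pi(p):=\frac{\|p-b(p)\|}{D}$ if $\beta=1$, and $\displaystyle\pi(p):=\frac1{|B|+1}\Big(\frac{\|p-b(p)\|}{D}+\frac1{|P^{b(p)}|}\Big)$ if $\beta=0$.\;
Draw $m$ independent points from $\pi$. Let $S$ be the set of drawn points, and $\hpi(p)$ the fraction of draws equal to $p$.\;
Set $w(p):=\hpi(p)/\pi(p)$ for $p\in S$. If $\beta=0$, return $(S,w)$.\;
Set $w(b):=|P^b|-w(S\cap P^b)$ for $b\in B$, and return $(B\cup S,w)$.\;
\end{algorithm}

\textbf{Size and running time.}
The output has at most $\min\{n,m+8k+1\}$ points. For $k\le n$ we have $H\in O(\log n)$, which gives the sizes in Theorems~\ref{th:split} and~\ref{th:size}. For $k>n$ those bounds are trivial.
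Each run takes $O(ndk)$ time, by maintaining the distance of every point to the chosen set. The $m<n$ draws take $O(n)$ time by the alias method~\cite{Vose}. The total is $O(ndk\log(1/\delta))$.

The output of Line~\ref{line:all} is exact, so from now on we assume $n>m$. Then $n>8k+1$, so $D>0$ and all the draws are well defined. Also, $H\le1+\ln(600n^3)\le5L$.

\section{Constant factor approximation}\label{sec:seed}
The following lemma is the $k$-median form of the argument of~\cite{ADK}.

\begin{lemma}\label{l:seed}
With probability at least $1-\delta/2$, the set $B$ of Line~\ref{line:B} satisfies $D\le6\,\cost(P,Q)$ for every query $Q$.
\end{lemma}
\begin{proof}
Fix an optimal $k$-median solution, of cost $\opt$. Let its non-empty clusters be $A_i$, with centers $o_i$ and mean distances $r_i$ to these centers. The set $K_i:=\{p\in A_i\mid\|p-o_i\|\le2r_i\}$ contains at least half of $A_i$.

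Consider one run, with current set $B'$. Put $\Delta_i:=\dist(o_i,B')$, and call $i$ \emph{open} if $\Delta_i>2r_i$. Drawing a point of $K_i$ closes $i$ permanently. The triangle inequality gives $\cost(P,B')\le\opt+\sum_i|A_i|\Delta_i$, and
\[
\sum_{i\text{ open}}\cost(K_i,B')\ge\sum_i\frac{|A_i|}2(\Delta_i-2r_i)\ge\frac{\cost(P,B')-3\,\opt}2,
\]
because the closed indices contribute non-positive terms to the middle sum.
So, while $\cost(P,B')>6\,\opt$, each draw closes an open index with probability at least $1/4$. There are at most $k$ indices, so the expected number of draws made in this state is at most $4k$. By Markov's inequality, all $8k$ draws are made in this state with probability at most $1/2$. Hence all the runs fail with probability at most $\delta/2$. \qed
\end{proof}

\section{Coreset for the relaxed problem}\label{sec:core}
Fix a set $B$ that satisfies Lemma~\ref{l:seed}. It remains to show that the sample fails with probability at most $\delta/2$.
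Let $X$ be the support of $\pi$. For $g:X\to\REAL$ and $R\subseteq X$, write $\pi(g):=\sum_p\pi(p)g(p)$ and $\pi(R):=\pi(1_R)$, and likewise for $\hpi$. If $g$ takes values in an interval $[r_0,r_1]$, then
\begin{equation}\label{eq:layer}
\hpi(g)-\pi(g)=\int_{r_0}^{r_1}\Big(\hpi(\{g>r\})-\pi(\{g>r\})\Big)\,dr.
\end{equation}
It therefore suffices to control level sets. We use two classical facts.

\smallskip\noindent\textbf{Warren's bound} (\cite{Warren}, in the form given in~\cite{GJ}).
A list of $M\ge N$ real polynomials of degree at most $\Delta$ in $N$ variables takes at most $(8e\Delta M/N)^N$ sign vectors in $\{-,0,+\}^M$.

\smallskip\noindent\textbf{Bernstein's inequality} (see~\cite[Chapter~2]{BLM}).
For fixed $f:X\to[-1,1]$ and $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
|\hpi(f)-\pi(f)|\le\sqrt{2\pi(f^2)\,x/m}+2x/m.
\end{equation}

\subsection{Bound on the number of ranges}
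Given $q_1,\dots,q_k\in\REAL^d$ and $\rho_1,\dots,\rho_k\in\REAL$, their \emph{range} is the set of points $p\in X$ with
\begin{equation}\label{eq:range}
\|p-q_i\|>\beta\|b(p)-q_i\|+\rho_i\pi(p),
\end{equation}
where $i$ is the first index that minimizes $\|p-q_i\|$. Let $\R$ be the family of all ranges. For a query $Q$, define
\[
g_Q(p):=\lambda_{q(p)}\cdot\frac{\|p-q(p)\|-\beta\|b(p)-q(p)\|}{\pi(p)},\qquad p\in X.
\]
Every level set $\{g_Q>r\}$ is a range: list $Q$ lexicographically and take $\rho_i:=r\log^2(|P_{q_i}|+1)$. In this way the cluster sizes become $k$ free parameters.

\begin{lemma}\label{l:count}
Let $a\ge1$ be an integer, and let $Z\subseteq X$ have at most $aN$ points. Then $R\cap Z$ takes at most $(600k^2a)^N$ values over $R\in\R$. In particular, $|\R|\le e^{NH}$.
\end{lemma}
\begin{proof}
A range is given by $N$ real variables. For each $p\in Z$, the signs of the $\binom k2$ polynomials $\|p-q_i\|^2-\|p-q_j\|^2$ determine the index $i$.
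For each $i$, write~\eqref{eq:range} as $x>y+z$, where $x,y\ge0$, and put $A:=x^2-y^2-z^2$. The inequality holds if $y+z<0$, and is otherwise equivalent to $A>2yz$. It is thus decided by the signs of
\[
z,\qquad y^2,\qquad y^2-z^2,\qquad A,\qquad A^2-4y^2z^2,
\]
which are polynomials of degree at most $4$. This makes at most $6k^2$ polynomials per point. Apply Warren's bound with $M=6k^2aN$, and note that $192e<600$. For the last claim take $Z=X$ and $a=n$. \qed
\end{proof}

\subsection{Sampling}
A single union bound over $\R$ would cost an extra factor of $\log n$ in Theorem~\ref{th:split}. Two union bounds avoid it.

\begin{lemma}\label{l:two}
If $m=m_1$, then with probability at least $1-\delta/2$, every $R\in\R$ satisfies $|\hpi(R)-\pi(R)|\le\eps/(12L)$.
\end{lemma}
\begin{proof}
A set of $\pi$-measure above $1/H$ is missed by $2NH^2$ independent draws from $\pi$ with probability less than $e^{-2NH}$. There are at most $e^{2NH}$ pairs of ranges. Hence there is a set $Z$ of at most $2NH^2$ points that meets every symmetric difference of two ranges whose measure exceeds $1/H$.

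Fix such a $Z$, and let $\R_0$ contain one range for each value of $R\cap Z$. Then $|\R_0|\le(1200k^2H^2)^N$ by Lemma~\ref{l:count}. Each $R\in\R$ agrees on $Z$ with one $R_0\in\R_0$, and so $f_R:=1_R-1_{R_0}$ has $\pi(f_R^2)\le1/H$.

Apply~\eqref{eq:bern} with $x=V$ to the indicators of the ranges in $\R_0$, and with $x=HV\ge NH+\ln(8/\delta)$ to the functions $f_R$. Each of the two union bounds fails with probability at most $\delta/4$. Otherwise, since $1_R=1_{R_0}+f_R$ and $H\le5L$,
\[
|\hpi(R)-\pi(R)|\le2\sqrt{\frac{2V}m}+\frac{4HV}m\le\frac{3\eps}{50L}+\frac{20\eps^2}{2500L}\le\frac{\eps}{12L}
\]
for all $R\in\R$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:split}}
Here $\beta=1$ and $X=P\setminus B$. Suppose that the event of Lemma~\ref{l:two} occurs, and let $Q$ be any query. Put
$F:=\sum_{p\in P}\lambda_{q(p)}\|b(p)-q(p)\|$.
Since $b(p)=p$ for $p\in B$, we have $\ellt(P,Q)=F+\pi(g_Q)$. Substituting $w_q(b)$ in~\eqref{eq:split} gives $E(Q)=F+\hpi(g_Q)$.

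The triangle inequality and $\lambda_q\le1$ give $|g_Q(p)|\le\|p-b(p)\|/\pi(p)=D$. By~\eqref{eq:layer} on $[-D,D]$, Lemma~\ref{l:seed} and~\eqref{eq:compare},
\[
|E(Q)-\ellt(P,Q)|\le2D\cdot\frac{\eps}{12L}\le\frac{\eps\,\cost(P,Q)}L\le\eps\,\ellt(P,Q).
\]
The size and running time were verified in Section~\ref{sec:alg}. \qed

\subsection{Proof of Theorem~\ref{th:size}}
Here $\beta=0$ and $X=P$, so $\ellt(P,Q)=\pi(g_Q)$ and $E(Q)=\hpi(g_Q)$.
Apply~\eqref{eq:bern} to the indicator of every range, with $x=NH+\ln(4/\delta)\le\eps^2m/(6T)$. We have $\sqrt{2\pi(R)x/m}\le\eps\pi(R)/2+x/(\eps m)$. So, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:rel}
|\hpi(R)-\pi(R)|\le\frac\eps2\pi(R)+\frac{3x}{\eps m}\le\frac\eps2\Big(\pi(R)+\frac1T\Big)\qquad\text{for all }R\in\R.
\end{equation}

Let $Q$ be any query, and put $\Phi:=\cost(P,Q)\ge D/6$. Summing $\dist(b,Q)\le\|b-p\|+\dist(p,Q)$ over $p\in P^b$ gives $|P^b|\,\dist(b,Q)\le D+\Phi\le7\Phi$. Hence every $p\in P^b$ satisfies
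\[
\dist(p,Q)\le\|p-b\|+\dist(b,Q)\le7\Phi\Big(\frac{\|p-b\|}D+\frac1{|P^b|}\Big)=7(8k+2)\,\Phi\,\pi(p).
\]
With~\eqref{eq:compare}, this shows that $0\le g_Q\le T\,\ellt(P,Q)$. Integrating~\eqref{eq:rel} over this interval, as in~\eqref{eq:layer}, yields
\[
|E(Q)-\ellt(P,Q)|\le\frac\eps2\big(\pi(g_Q)+\ellt(P,Q)\big)=\eps\,\ellt(P,Q).
\]
The size and running time were verified in Section~\ref{sec:alg}. \qed

\end{document}
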